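# A Short Regret Analysis of Safe Cooperative Value Iteration via an Exact Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoop-LSVI (Hsu and Pajic, 2025) lets $M$ agents learn a linear Markov decision process together under an unknown stepwise cost constraint. We give a short, self-contained proof of its regret guarantee. One identity replaces the estimated safe set by a penalty, and yields both optimism and the covering bound. The theorem is false as printed: it omits a factor $d$ in the communication term, and the algorithm truncates action values too early. We give a counterexample for each defect and prove the corrected bound $\tilde O\big(\kappa dH^2(dM\sqrt S+\sqrt{dMK})\big)$. Here $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes, $S\ge1$ the synchronization threshold and $\kappa$ the safety constant. The advertised rate $\tilde O(\kappa d^{3/2}H^2\sqrt{MK})$ follows when $S\le K/(dM)$.

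**Keywords:** Safe reinforcement learning, Multi-agent learning, Exact penalty

## 1. Introduction

Agents that pool their samples can learn faster than agents working alone. Under a safety constraint, each agent must also keep to decisions that its data certify as safe. A regret analysis therefore has to handle both delayed information and a feasible set that changes with the data.

Hsu and Pajic (2025), hereafter HP, sketch such an analysis from three imported results: the uniform concentration bound of Jin et al. (2020), the optimism lemma of Amani et al. (2021), and the bound on summed confidence widths of Dubey and Pentland (2021). Roknilamouki et al. (2025) observed that the first does not apply to data-dependent safe sets. They added an objective–constraint decomposition to repair it for a single agent with star-convex feature sets. A complete proof along these lines would need all four arguments, adapted to HP's setting. **Is there a short, direct proof?**

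We give one, using no result from those papers. It makes four simplifications.

- The constrained value equals an unconstrained penalized value (Lemma 4.6). This identity does the work of both the optimism lemma and the objective–constraint decomposition.
- One error vector controls the cost estimates at all states (Proposition 3.3).
- A trace inequality bounds the summed widths, with no comparison to a fictitious centralized learner (Lemma 4.7).
- One exponential-moment bound replaces the two martingale sequences in HP's regret decomposition.

**We do not prove HP's Theorem 4.3 as printed, because it is false.** We make two corrections, and Section 4.2 shows that each is needed.

1. The printed bound is $\tilde O(\kappa dH^2(M\sqrt S+\sqrt{dMK}))$. Its first term must be $dM\sqrt S$, as in the unconstrained bounds of Dubey and Pentland (2021), Hsu et al. (2024) and Liang et al. (2026). The factor is lost when HP bound a log-determinant in the last line of their sketch.
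2. Truncation at $H$ must occur only after averaging over actions, where HP's display (4.2) places it. Truncating each action value, as in their (3.8), can cause linear regret.

Several ingredients are known. Mixing with a safe action appears in Pacchiano et al. (2021), Amani et al. (2021) and Roknilamouki et al. (2025), and the first two compare projected and unprojected widths. Exact penalties are classical (Zangwill, 1967), and multipliers of size $H/\text{gap}$ are standard in constrained MDPs (Efroni et al., 2020). The Gaussian mixture follows de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011), and the parameter net follows Jin et al. (2020). The $\sqrt S$ estimate per epoch and the count of synchronizations follow Wang et al. (2020). Potentials with matrix increments appear in Ruan et al. (2021).

**Notations.** Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. An unmarked norm is the Euclidean or operator norm. The pseudoinverse is $A^\dagger$, and $\delta_a$ is a point mass. For a function $f(s,a)$ and a distribution $\nu$ on actions, put $f(s,\nu)=\mathbb E_{a\sim\nu}f(s,a)$. The symbol $\tilde O$ hides absolute constants and logarithms.

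## 2. Problem Formulation

Each of $M$ agents plays $K$ episodes in its own copy of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$, with rewards and costs in $[0,1]$. The copies have the same parameters, as in the linear model assumed by HP's theorem. At step $h$, an agent observes its reward, its next state, and a noisy cost $z=c_h(s,a)+\epsilon$.

We order the history by episode, then agent, then step. The initial states $s^k_{m,1}$ may depend arbitrarily on the past. As usual, we assume that the algorithm's maxima are attained and that the functions defined by maximization are measurable. Both hold when $\mathcal A$ is finite.

**Safety Constraint.** A randomized policy $\pi$ is *safe* if $c_h(s,\pi_h(s))\le\vartheta$ for all $s,h$. The threshold $\vartheta$ is known.

**Value Functions and Optimal Policies.** Put $V^\pi_{H+1}=0$ and $V_h^\pi(s)=(r_h+\mathbb P_hV^\pi_{h+1})(s,\pi_h(s))$. Let $V_h^*$ be the supremum of $V_h^\pi$ over safe policies. If agent $m$ uses $\pi^k_m$ in episode $k$, then
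$$\operatorname{Regret}(K)=\sum_{m=1}^M\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k_m}\big)(s^k_{m,1}).$$

## 3. Scoop-LSVI

We restate HP's algorithm with $\lambda=1$. The only change is the position of the truncation.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. Each agent $m$ computes $\pi^k_{m,h}$ for $h=H,\dots,1$ from its available data, using (3.3)–(3.5). It then plays one episode and stores the observations.
> 2. If (3.1) holds for some $m$ and $h$, all agents share all their data through the server.

### 3.1. Algorithm Interpretation

**Index notation.** Let $k_s<k$ be the latest episode that ended with a synchronization, or $0$ if there is none. In episode $k$, agent $m$ knows the trajectories indexed by
$$D^k_m=\{(n,\tau):n\in[M],\ \tau\le k_s\}\cup\{(m,\tau):k_s<\tau<k\}.$$
This set is random only through $k_s$. It therefore belongs to a fixed family $\mathcal D$ of at most $MK^2$ sets.

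Fix a step $h$ and an index set $D$. For $l\in D$, let $\phi^l,r^l,z^l,\epsilon^l,s'^l$ be the feature, reward, observed cost, cost noise and next state at step $h$ of trajectory $l$. The *Gram matrix* of $D$ is $\Lambda=I+\sum_{l\in D}\phi^l\phi^{l\top}$.

Let $\Lambda^k_{m,h}$ be the Gram matrix of $D^k_m$, and $\Lambda_h^{\rm ser}$ that of all trajectories through episode $k_s$. The synchronization test is
$$\log\frac{\det\Lambda^k_{m,h}}{\det\Lambda^{\rm ser}_h}\ge\frac S{k-k_s}.\tag{3.1}$$
All arguments below also hold if the numerator includes the agent's sample from episode $k$.

### 3.2. Instantiation in the Linear Function Class

**Definition 3.1 (Linear MDP).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, unknown vectors $\theta_h,\gamma_h$ and an unknown vector of measures $\mu_h$,
$$\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,\qquad r_h=\langle\phi,\theta_h\rangle,\qquad c_h=\langle\phi,\gamma_h\rangle.$$

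**Assumption 3.2 (Safe action).** At each state the algorithm is given an action $a_0(s)$ and its costs $\vartheta_h(s)=c_h(s,a_0(s))<\vartheta$.

Put
$$g_h(s)=\vartheta-\vartheta_h(s),\qquad \kappa_h(s)=1+\frac{2H}{g_h(s)},\qquad \kappa=\sup_{s,h}\kappa_h(s).$$

Let $P_s$ project orthogonally onto $\phi(s,a_0(s))^\perp$. For $\Lambda\succeq I$, let $W_s=(P_s\Lambda P_s)^\dagger$, the inverse of the projected Gram matrix on that subspace. If $W_s'$ corresponds to another matrix $\Lambda'\succeq I$, then
$$0\preceq W_s\preceq\Lambda^{-1}\preceq I,\qquad \|W_s-W_s'\|,\ \|\Lambda^{-1}-\Lambda'^{-1}\|\le\|\Lambda-\Lambda'\|.\tag{3.2}$$
Indeed, $x^\top\Lambda^{-1}x=\max_y(2\langle x,y\rangle-\|y\|_\Lambda^2)$, and $x^\top W_sx$ is the same maximum restricted to $y=P_sy$. The norm bounds follow from $W_s-W_s'=W_s(\Lambda'-\Lambda)W_s'$ and the same identity for ordinary inverses.

Fix $m,k,h$, and take $D=D^k_m$. The component $\bar\gamma_s=(I-P_s)\gamma_h$ is known from $\vartheta_h(s)$. The agent estimates the rest and forms a pessimistic cost:
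$$\hat\gamma_s=\bar\gamma_s+W_s\sum_{l\in D}\phi^l\big(z^l-\langle\phi^l,\bar\gamma_s\rangle\big),\qquad C(s,\nu)=\langle\phi(s,\nu),\hat\gamma_s\rangle+\beta\|\phi(s,\nu)\|_{W_s}.\tag{3.3}$$
The set $\{\nu:C(s,\nu)\le\vartheta\}$ is HP's estimated safe set (3.7).

With $V_{H+1}=0$ and $b_h(s,a)=\|\phi(s,a)\|_{\Lambda^{-1}}$, the agent computes
$$w=\Lambda^{-1}\sum_{l\in D}\phi^l\big(r^l+V_{h+1}(s'^l)\big),\qquad Q(s,a)=\langle w,\phi(s,a)\rangle+\kappa_h(s)\beta\, b_h(s,a),\tag{3.4}$$
$$V_h(s)=\min\Big\{H,\ \max_{\nu:\,C(s,\nu)\le\vartheta}Q(s,\nu)\Big\}.\tag{3.5}$$
It takes $\pi^k_{m,h}(s)$ to be any maximizer in (3.5).

**Proposition 3.3.** *Let $\xi=\sum_{l\in D}\phi^l\epsilon^l-\gamma_h$. Then $\hat\gamma_s=\gamma_h+W_s\xi$ for every $s$. If $\|\xi\|_{\Lambda^{-1}}\le\beta$, then for all $s,\nu$,*
$$c_h(s,\nu)\le C(s,\nu)\le c_h(s,\nu)+2\beta\, b_h(s,\nu).\tag{3.6}$$

*Proof.* The sum in (3.3) equals $(\Lambda-I)P_s\gamma_h+\sum_l\phi^l\epsilon^l$. Since $W_s\Lambda P_s=P_s$ and $W_sP_s=W_s$, the identity follows. For $x=\phi(s,\nu)$, Cauchy–Schwarz and (3.2) give $|x^\top W_s\xi|\le\beta\|x\|_{W_s}$. Finally, $\|x\|_{W_s}\le\|x\|_{\Lambda^{-1}}\le b_h(s,\nu)$ by convexity. ∎

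## 4. Theoretical Analysis

**Assumption 4.1 (Noise).** Given the history through the current action, the cost noise is centered and $\sigma$-sub-Gaussian, where $\sigma>0$.

**Assumption 4.2 (Boundedness).** We have $\|\phi\|\le1$ and $\|\theta_h\|,\|\gamma_h\|,\|\mu_h(\mathcal S)\|\le\sqrt d$. For signed measures, the last bound refers to the vector of total variations.

Fix $p\in(0,1/3)$, and put
$$T=dMKH/p,\qquad \iota=\log T.$$
Then $T>3dMKH$ and $\iota>1$. Every Gram matrix satisfies $I\preceq\Lambda\preceq TI$.

**Theorem 4.3 (Regret of Scoop-LSVI).** *Under Definition 3.1 and Assumptions 3.2, 4.1 and 4.2, run Algorithm 1 with any $S>0$ and $\beta\ge8\max\{dH,\sigma\sqrt d\}\sqrt\iota$. With probability at least $1-3p$, every policy $\pi^k_m$ is safe and*
$$\operatorname{Regret}(K)\le20\,\kappa\beta H\Big(dM(1+\sqrt S)\,\iota+\sqrt{dMK\iota}\Big).\tag{4.1}$$

**Remark 4.4.** If $\sigma\le H\sqrt d$, HP's choice $\beta=c_\beta dH\sqrt{2\iota}$ is allowed with $c_\beta=6$. For $S\ge1$, the bound becomes
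$$\tilde O\big(\kappa dH^2(dM\sqrt S+\sqrt{dMK})\big).$$
This equals the printed bound when $d$ is fixed. It also does so when $S\le K/(dM)$, where both are $\tilde O(\kappa d^{3/2}H^2\sqrt{MK})$.

By Proposition 3.3, the functions $Q$ and $C$ depend on the data only through $\omega=(w,\xi,\Lambda)$. The same formulas, with $\hat\gamma_s=\gamma_h+W_s\xi$, define $Q_\omega$ and $C_\omega$ on the deterministic set
$$\Omega=\{(w,\xi,\Lambda):\ \Lambda\succeq I,\ \ \|w\|,\|\xi\|,\|\Lambda\|\le T^2\}.$$
At step $h$, define the *penalized value*
$$F_\omega(s)=\operatorname{clip}_{[0,H]}\ \sup_{\nu}\Big\{Q_\omega(s,\nu)-\frac H{g_h(s)}\big(C_\omega(s,\nu)-\vartheta\big)_+\Big\}.\tag{4.2}$$
The supremum runs over all action distributions, so its domain does not depend on $\omega$. Let $\mathcal V_h=\{F_\omega:\omega\in\Omega\}$ and $\mathcal V_{H+1}=\{0\}$.

**Lemma 4.5 (Concentration).** *Under the hypotheses of Theorem 4.3:*

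*(a) With probability at least $1-p$, we have $\|\xi\|_{\Lambda^{-1}}\le\beta$ for all $h$ and $D\in\mathcal D$.*

*(b) Suppose $\kappa\beta\le T$. With probability at least $1-p$, for all $h$, $D\in\mathcal D$ and $V\in\mathcal V_{h+1}$, the vector $w_V=\Lambda^{-1}\sum_{l\in D}\phi^l(r^l+V(s'^l))$ satisfies*
$$|\langle w_V,\phi\rangle-r_h-\mathbb P_hV|\le\beta\|\phi\|_{\Lambda^{-1}}\quad\text{on }\mathcal S\times\mathcal A.$$

*Proof.* Fix $h$ and a deterministic $D$. Let $Z=\sum_{l\in D}\phi^l\eta^l$, where each $\eta^l$ is observed after its action and is conditionally centered and $R$-sub-Gaussian. Successive conditioning gives, for each $y\in\mathbb R^d$,
$$\mathbb E\exp\big(\langle y,Z\rangle/R-\tfrac12y^\top(\Lambda-I)y\big)\le1.$$
Averaging over $y\sim N(0,I)$ yields $\mathbb E\big[(\det\Lambda)^{-1/2}\exp(\|Z\|^2_{\Lambda^{-1}}/(2R^2))\big]\le1$. Since $\det\Lambda\le T^d$, Markov's inequality gives
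$$\Pr\big(\|Z\|^2_{\Lambda^{-1}}>R^2(d+2u)\iota\big)\le T^{-u}.\tag{4.3}$$
There are at most $HMK^2\le pT^2$ pairs $(h,D)$.

(a) Apply (4.3) to the cost noise with $u=2$, and take a union bound. This gives $\|\xi\|_{\Lambda^{-1}}\le\sigma\sqrt{5d\iota}+\sqrt d\le\beta$.

(b) The set $\Omega$ has at most $3d^2$ coordinates, each in $[-T^2,T^2]$. Cover it by at most $T^{30d^2}$ cubes of side $T^{-7}$, and choose a point of $\Omega$ in each cube that meets it.

Within a cube, each of $w,\xi,\Lambda$ varies by at most $T^{-6}$ in norm. By (3.2) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,
$$|Q_\omega-Q_{\omega'}|\le T^{-6}+\kappa\beta T^{-3}\le2T^{-2},\qquad |C_\omega-C_{\omega'}|\le T^{-4}+T^{-6}+\beta T^{-3}\le2T^{-2}.$$
Since $1+H/g_h(s)\le\kappa\le T/8$, formula (4.2) gives $|F_\omega-F_{\omega'}|\le1/T$. Thus each $\mathcal V_{h+1}$ has a uniform $1/T$-net of size at most $T^{30d^2}$.

For $V$ in this net, take $\eta^l=V(s'^l)-\mathbb P_hV(s^l,a^l)$. Hoeffding's lemma allows $R=H/2$. Apply (4.3) with $u=30d^2+2$. With probability at least $1-p$, we get $\|Z\|_{\Lambda^{-1}}\le5dH\sqrt\iota$ for all $h$, $D$ and net points. Passing to an arbitrary $V\in\mathcal V_{h+1}$ adds at most $2MK/T\le1$.

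Finally, $r_h+\mathbb P_hV=\langle\phi,v\rangle$, where $v=\theta_h+\int V\,d\mu_h$ has norm at most $2H\sqrt d$. We have $w_V-v=\Lambda^{-1}(Z-v)$ and
$$\|Z-v\|_{\Lambda^{-1}}\le5dH\sqrt\iota+1+2H\sqrt d\le\beta.$$
Cauchy–Schwarz completes the proof. ∎

The next identity shows that the algorithm computes penalized values.

**Lemma 4.6 (Exact penalty).** *If $\omega\in\Omega$ and $Q_\omega\ge0$, then*
$$\min\Big\{H,\ \sup_{\nu:\,C_\omega(s,\nu)\le\vartheta}Q_\omega(s,\nu)\Big\}=F_\omega(s).$$

*Proof.* Write $g=g_h(s)$. The function $C_\omega(s,\cdot)$ is convex. It equals $\vartheta-g$ at $\delta_{a_0(s)}$, because $W_s\phi(s,a_0(s))=0$.

Let $v\ge0$ be the constrained supremum. The penalized supremum is at least $v$, so we may assume $v<H$. Given any $\nu$, let $e=(C_\omega(s,\nu)-\vartheta)_+$. By convexity, the mixture $(g\nu+e\delta_{a_0(s)})/(g+e)$ is feasible. Since $Q_\omega\ge0$, it follows that $v\ge\frac g{g+e}Q_\omega(s,\nu)$. Hence
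$$Q_\omega(s,\nu)\le v+ve/g\le v+He/g.$$
The penalized supremum is therefore exactly $v$. ∎

It remains to bound the widths along the trajectories. Write $b^k_{m,h}=\|\phi(s^k_{m,h},a^k_{m,h})\|_{(\Lambda^k_{m,h})^{-1}}\le1$.

**Lemma 4.7 (Summed widths).** *For every $h$ and every realization,*
$$\sum_{m,k}b^k_{m,h}\le\sqrt{2dMK\iota}+4dM(1+\sqrt S)\iota.$$

*Proof.* The synchronizations divide the episodes into epochs, the last of which ends at $K$. Let epoch $j$ have $n_j$ episodes and total width $B_j$. Let $G_j$ be the Gram matrix of all data through that epoch, with $G_0=I$. Put
$$t_j=\operatorname{tr}\big(G_{j-1}^{-1}(G_j-G_{j-1})\big),\qquad u_j=\min\{1,t_j\}.$$
We have $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$, and $1+\operatorname{tr}A\le\det(I+A)$ for $A\succeq0$. Therefore
$$\sum_ju_j\le2\sum_j\log\frac{\det G_j}{\det G_{j-1}}\le2d\iota.\tag{4.4}$$

We bound $B_j$ in two ways. Every agent's Gram matrix dominates $G_{j-1}$ during the epoch, so Cauchy–Schwarz gives $B_j\le\sqrt{Mn_jt_j}$.

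Next, let $x_1,\dots,x_n$ be one agent's widths in the epoch, where $n=n_j$. If $n\ge3$, test (3.1) failed in the epoch's episode $n-1$. The rank-one determinant formula then gives
$$\sum_{i\le n-2}x_i^2\le2\sum_{i\le n-2}\log(1+x_i^2)<\frac{2S}{n-1}.$$
Thus $\sum_ix_i\le2+\sqrt{2S}$, which also holds for $n\le2$. Hence $B_j\le2M(1+\sqrt S)$.

Use the first bound when $t_j\le1$ and the second otherwise:
$$B_j\le\sqrt{Mn_ju_j}+2M(1+\sqrt S)u_j.$$
Sum over $j$, and apply Cauchy–Schwarz and (4.4). ∎

### 4.1. Proof of Theorem 4.3

On the event of Lemma 4.5(a), the first inequality in (3.6) shows that all policies are safe. If $\kappa\beta>T$, then (4.1) follows from $\operatorname{Regret}(K)\le HMK$. So assume $\kappa\beta\le T$, and work on both events of Lemma 4.5.

Fix $m,k$. We show by backward induction that the agent's estimates satisfy
$$V_h\in\mathcal V_h\qquad\text{and}\qquad V_h\ge V_h^\pi\ \text{ for every safe }\pi.$$
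Both hold at $H+1$. If they hold at $h+1$, then Lemma 4.5(b) and (3.4) give
$$(\kappa_h(s)-1)\beta\, b_h(s,a)\le(Q-r_h-\mathbb P_hV_{h+1})(s,a)\le2\kappa\beta\, b_h(s,a).\tag{4.5}$$
In particular, $Q\ge0$. Also $\|w\|\le2MKH\le T$, $\|\Lambda\|\le T$ and $\|\xi\|\le\beta\sqrt T\le T^2$, so $\omega\in\Omega$. Lemma 4.6 now gives $V_h=F_\omega\in\mathcal V_h$.

For a safe $\pi$, substitute $\nu=\pi_h(s)$ in (4.2). By (3.6), its penalty is at most
$$\frac{2H}{g_h(s)}\beta\, b_h(s,\nu)=(\kappa_h(s)-1)\beta\, b_h(s,\nu).$$
This is exactly the lower bound in (4.5), averaged over $\nu$. Hence
$$V_h(s)\ge\min\{H,(r_h+\mathbb P_hV_{h+1})(s,\nu)\}\ge V_h^\pi(s),$$
which completes the induction.

Let $X^k_m=H^{-1}\sum_hb^k_{m,h}\in[0,1]$, and let $\bar X^k_m$ be its conditional mean given the history through $s^k_{m,1}$. By (3.5), $V_h(s)\le Q(s,\pi^k_{m,h}(s))$. Iterating the upper bound in (4.5) along $\pi^k_m$ therefore gives
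$$\big(V_1^*-V_1^{\pi^k_m}\big)(s^k_{m,1})\le\big(V_1-V_1^{\pi^k_m}\big)(s^k_{m,1})\le2\kappa\beta H\bar X^k_m.$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-X^k_m}$ is at most $e^{-\bar X^k_m/2}$. Thus, without conditioning on the events above, $\mathbb E\exp\sum_{m,k}(\bar X^k_m/2-X^k_m)\le1$. By Markov's inequality, with probability at least $1-p$,
$$\sum_{m,k}\bar X^k_m\le2\sum_{m,k}X^k_m+2\iota.$$
On the intersection of the three events, Lemma 4.7 gives
$$\operatorname{Regret}(K)\le4\kappa\beta H\big(\sqrt{2dMK\iota}+4dM(1+\sqrt S)\iota+\iota\big).$$
This implies (4.1). ∎

### 4.2. Counterexamples to the Printed Statement

This subsection is not needed for the proof. Fix any $c_\beta>0$ and $p\in(0,1/3)$, and use HP's $\beta=c_\beta dH\sqrt{2\iota}$. The next two examples have $H=1$, $\vartheta=1/2$, $\kappa=5$ and no noise. Their initial states are fixed in advance, and their conclusions hold almost surely under every tie-breaking rule.

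**Proposition 4.8 (The factor $d$ is needed).** *Under either truncation rule, there are instances with $d\to\infty$ and $S=dK/M$ for which*
$$\frac{\operatorname{Regret}(K)}{\kappa dH^2(M\sqrt S+\sqrt{dMK})}\ge\frac{c\,d}{\sqrt{\log d}},$$
*where $c>0$ is an absolute constant.*

*Proof.* Take $d$ even and large, and set
$$K=d^3/2,\qquad M=\lfloor d^2/(80\log d)\rfloor,\qquad S=dK/M.$$
For large $d$, we have $\beta\ge d$.

There are $d/2$ states and two actions, $0$ and $1$. The $d$ state–action pairs have the standard basis vectors as features. Let $r(s,a)=a$, $c_1=0$ and $a_0(s)=0$, and send all transitions to one fixed state. The assumptions hold, and $V_1^*=1$. Divide the episodes into $d/2$ blocks of length $d^2$. Throughout block $s$, every agent starts at state $s$.

Suppose there are $J$ synchronizations. If epoch $j$ ends with one, then (3.1) implies $S\le n_j\log(\det G_j/\det G_{j-1})$. Summing square roots and applying Cauchy–Schwarz gives
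$$J^2\le\frac{Kd\log(1+MK)}S\le5M\log d\le\frac{d^2}{16}.$$
So at least half of the blocks contain no synchronization.

In such a block $s$, each agent always knows some number $n<d^2$ of samples of $(s,1)$. Hence
$$C(s,\nu)=\frac{\beta\,\nu(1)}{\sqrt{1+n}}\ge\nu(1).$$
Feasibility forces $\nu(1)\le1/2$, so each episode in the block has regret at least $1/2$. Thus $\operatorname{Regret}(K)\ge MK/4$. The denominator in the statement is $10d\sqrt{dMK}$, so the ratio is at least $\sqrt{M/2}/40$. ∎

This choice of $S$ is the one recommended in HP's Remark 4.4. On these instances, (4.1) is tight up to logarithms.

**Proposition 4.9 (Early truncation fails).** *If $Q(s,a)$ is replaced by $\min\{Q(s,a),H\}$ before averaging, there is an MDP with $d=3$ on which, for $M=1$ and every large even $K$, the regret is at least $K/4$.*

*Proof.* There are two states, $s^\circ$ and $s$. Every action at $s^\circ$ has feature $(1,0,0)$. Take
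$$\theta_1=(0,\tfrac54,0),\qquad\gamma_1=(0,\tfrac54,-\tfrac56),\qquad\mu_1=(1,\tfrac54,0)\,\delta_{s^\circ}.$$
The actions at $s$ are as follows.

| Action | Feature | Reward | Cost |
|---|---|---|---|
| $a_0$ | $(1,0,0)$ | $0$ | $0$ |
| $a_1$ | $(0,\frac45,0)$ | $1$ | $1$ |
| $a_2$ | $(0,\frac45,\frac35)$ | $1$ | $\frac12$ |

The assumptions hold, and $V_1^*(s)=1$. Start the first $K/2$ episodes at $s^\circ$ and the rest at $s$. For large $K$, we have $\sqrt3\le\beta<\frac15\sqrt{K/2}$.

Since $\xi=-\gamma_1$, inequality (3.6) holds. Since $w-\theta_1=-\Lambda^{-1}\theta_1$, we also have $Q\ge r$. In the second half, the truncated values of $a_1$ and $a_2$ therefore equal $1$. That of $a_0$ is at most $5\beta/\sqrt{K/2}<1$. So the agent maximizes $\nu(a_1)+\nu(a_2)$ subject to $C(s,\nu)\le1/2$.

Until $a_2$ is played, $\Lambda$ is diagonal and the third coordinate of $\hat\gamma_s$ is zero. Suppose a feasible $\nu$ has $\nu(a_2)>0$. Moving that mass to $a_1$ preserves the objective and strictly decreases $C$. By (3.6), the resulting distribution puts mass less than $1/2$ on $a_1$. A little more mass can then move from $a_0$ to $a_1$, which improves the objective and keeps feasibility.

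Thus every maximizer has $\nu(a_2)=0$, and $a_2$ is never played. Safety forces $\nu(a_1)\le1/2$, so each of the last $K/2$ episodes has regret at least $1/2$. ∎

**Remark 4.10.** Some conditions on $S$ and $\sigma$, as in Remark 4.4, are also needed. Take the MDP of Proposition 4.8 with $d=2$, and suppose $\beta\ge1$.

- With $K=1$, the regret is at least $M/2$ however small $S$ is. So $1+\sqrt S$ cannot be replaced by $\sqrt S$ for all $S>0$.
- With $M=1$, let the noise be uniform on $\{\pm\sigma\}$, where $\sigma\ge2$. Before action $1$ is first played, $\nu(1)\le1/2$. If its first observed cost is $\sigma$, then $\nu(1)\le1/\sigma$ until it is played again. The regret is thus at least $K/2$ with probability at least $1/2-K/\sigma$. So $\beta$ must depend on $\sigma$ when $\sigma$ is large.

## 5. Conclusion

The safe set of Scoop-LSVI acts as a penalty with weight $H/g_h(s)$. In that form the value functions are easy to cover, and the enlarged exploration bonus pays the penalty of every safe policy. Together with a trace bound for each epoch, this proves the corrected theorem with explicit constants. The counterexamples show that neither correction can be omitted. The proof relies on randomization and a known strictly safe action, and it leaves open how far these can be weakened.
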